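# Tilted ABC: Selecting a Machine Learning Configuration at Optimal Training Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The ABC algorithm of Huang, Wang, Ding and Chaudhuri uses subsamples to select, among $n$ configurations, one whose full-data test accuracy is within $\epsilon$ of the best. Its confidence bound has two square-root terms, which require order $\log(n/\delta)/\epsilon^2$ training and test examples however well the learners behave. We obtain the same guarantee under the same assumptions without these terms, by training on a subsample that slightly over-represents the mistakes of an earlier classifier. For learners with at most $e^d$ outputs and noise parameter $\kappa\in[1,1/\epsilon]$, the expected number of training examples is $O(n\kappa(d+\log(1/\delta)+\log\log(1/\epsilon))/\epsilon)$. Neither parameter needs to be known. When $d$ is at least logarithmic, we prove a matching lower bound for all adaptive algorithms, including the dependence on the accuracy gaps.

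## 1 Introduction

Training every candidate configuration on a large dataset is expensive, and all but one of the resulting classifiers are discarded. Huang et al. (2019) showed how to avoid much of this work while keeping an accuracy guarantee. Their main theorem bounds the test accuracy of the full-data classifier $H_{tr}$ using a classifier $H_S$ trained on a uniform subsample $S$. With probability at least $1-\delta/(2n^2)$,

$$
\mathcal A(H_{tr},\mathcal D_{te})\le \mathcal A(H_S,S)+\sqrt{\frac{\ln(4n^2/\delta)}{2|S|}}+\sqrt{\frac{\ln(4n^2/\delta)}{2|\mathcal D_{te}|}}. \tag{1}
$$

Pruning with (1) returns an $\epsilon$-best configuration with probability $1-\delta$.

The last two terms fall below $\epsilon$ only when both the subsample and the test set have $\ln(4n^2/\delta)/(2\epsilon^2)$ examples. Later bounds based on training accuracy, including the Bernstein-type bounds of Wu and Yang (2026), keep a term of order $|S|^{-1/2}$ when the error rate is constant. Yet under bounded label noise, a learner can come within $\epsilon$ of its limiting accuracy after order $1/\epsilon$ examples. This raises two questions: *(a)* can selection be as cheap as learning, without assuming anything about the noise? *(b)* how much training does selection require?

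We prove the following.

- A replacement for (1) that holds under the same assumption (Theorem 1). Its width recovers the order of (1). It is also bounded by a multiple of the learner's own train–test gap, averaged over a doubling schedule, with no square-root term (Theorem 2).
- A selection algorithm with the guarantee of ABC (Theorem 3), and a running time bound that needs no assumption on the noise or the hypothesis class (Theorem 4).
- Matching upper and lower bounds (Theorems 5 and 6). In the parameter range of Theorem 6, with accuracy gaps $0=g_1\le\dots\le g_n$, the minimax number of training examples is
$$
\Theta\Big(\sum_{i\ge2}\frac{\kappa\,(d+\ln(1/\delta))}{\max\{g_i,\epsilon\}}\Big).
$$

For fixed $d$ and $\kappa$, both the training size and the required test size thus drop from $\epsilon^{-2}$ to $\epsilon^{-1}$, up to iterated logarithms.

## 2 Problem Formulation

**Notions and Notations.** A fixed labeled dataset $\mathcal D$ is split uniformly at random into $\mathcal D_{tr}$ and $\mathcal D_{te}$, with $|\mathcal D_{te}|=m$. A configuration maps each $S\subseteq\mathcal D$ to a classifier $H_S$, any random seed being fixed in advance. Let $\mathcal H$ be its set of outputs, identified by their predictions on $\mathcal D$. Put $H_{tr}=H_{\mathcal D_{tr}}$ and $H^*=H_{\mathcal D}$.

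We write $N(H,S)$ for the number of examples in $S$ that $H$ classifies correctly, and $\mathcal A(H,S)=N(H,S)/|S|$. There are $n\ge2$ configurations. The *real test accuracy* of $C_i$ is $\mathcal A_i=\mathcal A(H^i_{tr},\mathcal D_{te})$. Let $i^*$ be its first maximizer, and let $\Delta_i=\mathcal A_{i^*}-\mathcal A_i$.

We use the two assumptions of Huang et al.

- *Fitness:* $N(H_S,S)\ge N(H_{S'},S)$ for all $S,S'\subseteq\mathcal D$. This is assumed throughout.
- *Exploitativeness:* $\mathcal A(H_{tr},\mathcal D_{te})\ge\mathcal A(H_S,\mathcal D_{te})$ for all $S\subseteq\mathcal D_{tr}$. This depends on the split, so we let $\mathcal X$ be the event that it holds for every configuration.

**Problem Definition.** Fix $\epsilon,\delta\in(0,1)$. A *probe* trains one configuration on a set $S\subseteq\mathcal D_{tr}$ and costs $\max\{|S|,1\}^\alpha$, where $\alpha\ge1$ is fixed. As in Huang et al., the running time $\mathcal T$ is the total cost of the probes. Constants in $O(\cdot)$ depend only on $\alpha$.

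**Problem 1.** Minimize $\mathcal T$ while returning $C_{i'}$ with $\Pr(\mathcal X\text{ and }\Delta_{i'}>\epsilon)\le\delta$.

We call such an algorithm $(\epsilon,\delta)$*-correct*. If exploitativeness is assumed outright, this is the guarantee of ABC.

We use one consequence of Hoeffding (1963, Theorem 4). If $U$ is a uniform $k$-subset of a finite population and $f>0$ has population mean $\bar f$, then

$$
\mathbb E\prod_{z\in U}f(z)\le \bar f^{\,k}. \tag{2}
$$

In particular, the Chernoff–Hoeffding bounds hold for sampling without replacement.

## 3 CI-based Framework

**Overview.** We bound how much full training can improve on a *reference* classifier $R$ that we already have. Examples on which two classifiers agree add no noise to this comparison. Define the *gain* of a probe by

$$
G(S)=N(H_S,S)-N(R,S).
$$

A small gain on a uniform sample proves little, since a better classifier that often disagrees with $R$ may lose by chance. We therefore favor the mistakes of $R$ when sampling. Every competitor then receives an advantage proportional to its disagreement with $R$, which covers its variance.

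Partition $\mathcal D_{tr}$ uniformly into $B$ and $V$, where $M=|V|=\lfloor|\mathcal D_{tr}|/2\rfloor\ge4$. From now on, "the split" means $(B,V,\mathcal D_{te})$. For $0<s\le M/2$ and $t\in[0,1]$, an *$(s,t)$-sample* for $R$ contains each $z\in V$ independently with probability

$$
\pi_R(z)=\begin{cases}(1+t)s/M&\text{if $R$ misclassifies $z$,}\\(1-t)s/M&\text{otherwise.}\end{cases}
$$

Rejection sampling produces it with at most $2s$ predictions of $R$ on average.

**Detailed Algorithm.** Let $J=\lceil\log_2|\mathcal D_{tr}|\rceil$, and set

$$
\rho=\Big(\frac1{\sqrt m}+\frac1{\sqrt M}\Big)^2\ln\frac{12nJ^2}{\delta},\qquad L_s=\ln\frac{8(\log_2s)^3}{\delta},\qquad \lambda_s=\frac{L_s}{s}+2\rho .
$$

> **Algorithm 1: Tilted ABC.** Start with $\Omega=\{1,\dots,n\}$. In phase $r=1,2,\dots$, put $w=2^{-r}$.
> 1. For each $i\in\Omega$, let $R_i=\mathrm{Certify}(C_i,w)$.
> 2. Let $\hat a_i$ be the accuracy of $R_i$ on a fresh uniform subset of $\mathcal D_{te}$ of size $\min\{m,\lceil2w^{-2}\ln(12nr^2/\delta)\rceil\}$.
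> 3. Set $[l_i,u_i]=[\hat a_i-w/2,\ \hat a_i+3w/2]$, and let $i'$ maximize $l_i$ over $\Omega$.
> 4. Remove from $\Omega$ every $i$ with $u_i<l_{i'}$.
> 5. If $|\Omega|=1$ or $2w\le\epsilon$, return $C_{i'}$.

> **Algorithm 2: Certify$(C,w)$.** For $s=2,4,8,\dots$ with $s\le M/2$, run the following round with fresh randomness.
> 1. Put $t=4\lambda_s/w$. If $t>1$, skip the round.
> 2. Train $R$ on a uniform $s$-subset of $B$.
> 3. Train on an $(s,t)$-sample $S$ for $R$. If $G(S)\le ws/2$, return $R$.
>
> If no round returns, train and return $H_{tr}$.

## 4 CI Estimator

Fix one configuration.

**Upper Bound.** The next theorem separates the randomness of the split from that of the probe. This will let us avoid a union bound over configurations for the latter.

**Theorem 1 (Upper Bound).** *Let $R$ depend only on $B$ and on independent randomness. Let $\delta_1,\delta_2\in(0,1)$ and $\rho_0=(m^{-1/2}+M^{-1/2})^2\ln(4/\delta_2)$. With probability at least $1-\delta_2$, the split and $R$ have the following property. For each $0<s\le M/2$ and $t\in(0,1]$, with probability at least $1-\delta_1$ over an $(s,t)$-sample $S$,*

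$$
\mathcal A(H_{tr},\mathcal D_{te})\le \mathcal A(R,\mathcal D_{te})+\frac{G(S)}s+\frac2t\Big(\frac{\ln(1/\delta_1)}{s}+2\rho_0\Big). \tag{3}
$$

*Proof.* We begin with a step from Huang et al. Fitness gives $N(H^*,\mathcal D)\ge N(H_{tr},\mathcal D)$ and $N(H^*,\mathcal D_{tr})\le N(H_{tr},\mathcal D_{tr})$. Subtracting, we get $\mathcal A(H_{tr},\mathcal D_{te})\le\mathcal A(H^*,\mathcal D_{te})$.

Let $P$ be the set of examples on which $H^*$ is right and $R$ is wrong, and let $Q$ be the set on which the reverse holds. Write $p_{te},q_{te}$ and $p_V,q_V$ for their frequencies in $\mathcal D_{te}$ and in $V$. Then

$$
\mathcal A(H_{tr},\mathcal D_{te})-\mathcal A(R,\mathcal D_{te})\le p_{te}-q_{te}. \tag{4}
$$

Next, we pass from $\mathcal D_{te}$ to $V$. Given $B$ and $R$, the sets $P,Q$ are fixed, and each of $V,\mathcal D_{te}$ is a uniform subset of $\mathcal D\setminus B$. Suppose a set has population frequency $p$ and frequency $\hat p$ in a uniform $k$-subset. Chernoff's bound and the inequality $\mathrm{kl}(a\|p)\ge(\sqrt a-\sqrt p)^2$ show that each of the events $\pm(\sqrt{\hat p}-\sqrt p)>\sqrt{L/k}$ has probability at most $e^{-L}$. Four applications with $L=\ln(4/\delta_2)$ give, with probability at least $1-\delta_2$,

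$$
\sqrt{p_{te}}\le\sqrt{p_V}+\sqrt{\rho_0},\qquad \sqrt{q_V}\le\sqrt{q_{te}}+\sqrt{\rho_0}.
$$

Fix such a split and $R$, and put $\eta=t/2$. Squaring and using the AM–GM inequality gives

$$
p_{te}\le(1+\eta)p_V+(1+1/\eta)\rho_0,\qquad q_V\le \frac{q_{te}}{1-\eta}+\frac{\rho_0}\eta .
$$

Hence, with $\mu=(1+\eta)p_V-(1-\eta)q_V$,

$$
p_{te}-q_{te}\le\mu+2\rho_0/\eta. \tag{5}
$$

Last, we bound $\mu$ from the probe. The counts $X=|S\cap P|$ and $Y=|S\cap Q|$ are independent binomials, and fitness gives $G(S)\ge X-Y$. For $0<\eta\le1/2$,

$$
(1+2\eta)(1-e^{-\eta})\ge(1+2\eta)(\eta-\eta^2/2)\ge\eta(1+\eta),
$$
$$
(1-2\eta)(e^\eta-1)\le(1-2\eta)(\eta+\eta^2)\le\eta(1-\eta).
$$

Therefore

$$
\mathbb Ee^{-\eta(X-Y)}\le\exp\big(-sp_V(1+t)(1-e^{-\eta})+sq_V(1-t)(e^\eta-1)\big)\le e^{-\eta s\mu}.
$$

By Markov's inequality, $\mu\le G(S)/s+\ln(1/\delta_1)/(\eta s)$ with probability at least $1-\delta_1$. Together with (4) and (5), this proves (3). ∎

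**Width.** A larger tilt reduces the last term of (3), but it may increase the gain. We now control the gain through the learner's behavior on *uniform* samples.

Fix the split and $R\in\mathcal H$. By fitness,

$$
G(S)=\max_{H\in\mathcal H}\,[N(H,S)-N(R,S)]\ge0. \tag{6}
$$

With $S_x$ an $(x,0)$-sample, define

$$
\gamma(x)=\frac{\mathbb E\,G(S_x)}x=\frac{\mathbb E\,N(H_{S_x},S_x)}x-\mathcal A(R,V),\qquad \bar\gamma(x)=\sum_{j\ge0}2^{-j-1}\gamma(2^{-j}x).
$$

Thus $\gamma(x)$ is the training accuracy at size $x$ minus the held-out accuracy of $R$. The average $\bar\gamma(x)$ pools this gap over a doubling schedule ending at $x$, weighting each probe by its size.

**Theorem 2 (Width).** *Let $S$ be an $(s,t)$-sample with $t>0$, and let $y>0$.*

*(a) $\mathbb E\,G(S)/s\le\gamma(s)+t$.*

*(b) If $x=1/(ty)\le s/4$, then $\Pr(G(S)>ys)\le400\,(\bar\gamma(x)+1/x)/y$.*

*Proof.* (a) Couple $S$ with an $(s,0)$-sample so that they differ in $ts$ examples on average. By (6), each example changes the gain by at most one.

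(b) The right side is at least $400t$, so we may assume $t\le1/64$. For $j\ge0$, put $\theta_j=2^{-j}x/s\le1/4$. Form $S^j\subseteq S$ by independently keeping each mistake of $R$ with probability $\theta_j/(1+t)$, and each other example with probability $\theta_j/(1-t)$. Unconditionally, $S^j$ is a $(2^{-j}x,0)$-sample.

Condition on an $S$ with $G=G(S)>ys$. We claim that $\mathbb E[G(S^j)\mid S]\ge1/(200t)$ for some $j$.

Let $K$ count the examples of $S$ on which exactly one of $H_S,R$ is right. Put $Z_j=N(H_S,S^j)-N(R,S^j)$. By (6), $G(S^j)\ge(Z_j)_+$. Given $S$, the variable $Z_j$ is a signed sum of $K$ independent Bernoulli variables, with

$$
\mathbb EZ_j=\theta_j\,\frac{G-tK}{1-t^2}.
$$

*Case 1: $tK\le G/2$.* Then $\mathbb EZ_0>xy/2=1/(2t)$, which proves the claim.

*Case 2: $tK>G/2$.* Then $\theta_0K>1/(2t^2)$, so we can choose $j$ with

$$
z:=\theta_jK\in\Big(\frac1{512t^2},\frac1{256t^2}\Big].
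$$

In particular, $z>8$. Each retention probability lies in $[64\theta_j/65,\ 16/63]$, so $\sigma^2=\operatorname{Var}Z_j\ge0.64z>1$. The fourth central moment of $Z_j$ is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality then gives $\mathbb E|Z_j-\mathbb EZ_j|\ge\sigma/2$. Since $\mathbb EZ_j\ge-1.1tz$ and $t\sqrt z\le1/16$,

$$
\mathbb E(Z_j)_+\ge\frac\sigma4-1.1tz\ge\Big(0.2-\frac{1.1}{16}\Big)\sqrt z\ge\frac1{200t}.
$$

This proves the claim. All gains are nonnegative, so summing over $j$ and averaging over $S$ gives

$$
\frac{\Pr(G(S)>ys)}{200t}\le\sum_{j\ge0}\mathbb E\,G(S^j)=2x\bar\gamma(x).
$$

Substituting $tx=1/y$ completes the proof. ∎

### 4.1 Correctness of Algorithm 1

**Theorem 3 (Correctness).** *There is an event $\mathcal E\subseteq\mathcal X$ with $\Pr(\mathcal X\setminus\mathcal E)\le\delta$ on which the output satisfies $\Delta_{i'}\le\epsilon$, and each $C_i$ enters only phases with $w\ge\max\{\Delta_i,\epsilon\}/8$. In particular, Algorithm 1 is $(\epsilon,\delta)$-correct.*

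*Proof.* A round of size $s=2^k$ in phase $r$ is skipped unless $r\le k\le J$. Draw the references and samples for all of these rounds in advance. There are at most $nJ^2$ of them.

Apply Theorem 1 to each reference with $\delta_2=\delta/(3nJ^2)$, so that $\rho_0=\rho$. With probability at least $1-\delta/3$, all references have the stated property.

Condition on such a split and such references. This fixes $i^*$. Apply (3) with $\delta_1=e^{-L_s}$ to the rounds of $C_{i^*}$ only. The total failure probability is at most $\sum_k k\,\delta/(8k^3)<\delta/3$. In a round that returns, $G(S)/s+2\lambda_s/t\le w$. Hence, in every phase that $i^*$ enters,

$$
\mathcal A_{i^*}\le\mathcal A(R_{i^*},\mathcal D_{te})+w.
$$

This also holds if Certify returns $H_{tr}$.

By Hoeffding's inequality, all estimates satisfy $|\hat a_i-\mathcal A(R_i,\mathcal D_{te})|\le w/2$, except with probability $\sum_r\delta/(6r^2)<\delta/3$. Let $\mathcal E$ be the intersection of these three events with $\mathcal X$.

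On $\mathcal E$, we have $l_i\le\mathcal A_i$ for every active $i$, and $\mathcal A_{i^*}\le u_{i^*}$. So $i^*$ is never removed. If the algorithm stops with $|\Omega|=1$, it returns $C_{i^*}$. Otherwise,

$$
\mathcal A_{i'}\ge l_{i'}\ge l_{i^*}=u_{i^*}-2w\ge\mathcal A_{i^*}-\epsilon .
$$

If $i$ survives a phase, then $\mathcal A_i\ge u_i-2w\ge l_{i^*}-2w\ge\mathcal A_{i^*}-4w$. Thus $i$ enters a phase only if $\Delta_i\le8w$. The stopping rule ensures that every phase has $w>\epsilon/4$. ∎

**Discussion.** Put $\lambda=\ln(1/\delta_1)/s+2\rho_0$, and suppose $\lambda\le1$. With $t=\sqrt\lambda$, Theorem 2(a) bounds the expected margin in (3) by $\gamma(s)+3\sqrt\lambda$. This is a train–test gap plus two square-root terms, as with (1).

Now take $x=\min\{s/4,1/\lambda\}$, $y=4000(\bar\gamma(x)+1/x)$ and $t=1/(xy)$. By Theorem 2(b), with probability at least $0.9$ the margin is at most

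$$
3y=O\big(\bar\gamma(x)+1/x\big).
$$

Both square-root terms have disappeared. Algorithm 2 does not need to know $\bar\gamma$, because it uses the smallest tilt that keeps the last term of (3) within $w/2$.

## 5 Scheduler

We now bound the cost of the doubling schedule, and then show that it cannot be improved in the minimax sense.

**Performance Analysis.** Fix the split. Let $\gamma_i(x;s)$ and $\bar\gamma_i(x;s)$ be the means of $\gamma(x)$ and $\bar\gamma(x)$ for $C_i$ when $R$ is trained on a uniform $s$-subset of $B$. Define

$$
\psi_i(s)=\min\Big\{\gamma_i(s;s)+\sqrt{\lambda_s},\ \ \bar\gamma_i\Big(\frac1{2\lambda_s};s\Big)+\lambda_s\Big\}.
$$

Put $c_\alpha=2^{-\alpha}/3200$. Let $s_i(w)$ be the least $s\in\{2,4,\dots\}$ such that $\psi_i(s')\le c_\alpha w$ for every power of two $s'$ with $s\le s'\le M/2$.

**Theorem 4 (Running Time).** *With $w$ ranging over $\{1/2,1/4,\dots\}$,*

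$$
\mathbb E[\mathcal T\mathbf 1_{\mathcal E}\mid\text{split}]=O\Big(\sum_{i}\ \sum_{w\ge\max\{\Delta_i,\epsilon\}/8}s_i(w)^\alpha\Big).
$$

*Proof.* Given the past, a round of size $s$ has expected cost $O(s^\alpha)$, because $|S|$ is a sum of independent Bernoulli variables with total mean at most $2s$. Regard full training as one more round, whose size is the least power of two above $M/2$. It obeys the same cost bound and always returns.

Suppose $\psi_i(s)\le c_\alpha w$. Then $t\le4c_\alpha\le1$, so the round is not skipped. If the first term attains the minimum, Theorem 2(a) and Markov's inequality bound the probability of not returning by $2c_\alpha+8c_\alpha^2$. Otherwise, use Theorem 2(b) with $y=w/2$. Here $x=1/(2\lambda_s)\le s/4$, because $L_s\ge2$, and the bound is $1600c_\alpha$. Both bounds are at most $2^{-\alpha-1}$.

Rounds are independent given the split. So size $2^js_i(w)$ is reached with probability at most $2^{-(\alpha+1)j}$, and the call has expected cost $O(s_i(w)^\alpha)$. Summing over the phases allowed by Theorem 3 gives the result. ∎

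To obtain explicit rates, let $e(H)=\mathcal A(H^*,\mathcal D)-\mathcal A(H,\mathcal D)$. Let $\mathrm{dis}(H,H')$ be the fraction of $\mathcal D$ on which exactly one of $H,H'$ is right. For $1\le\kappa\le1/\epsilon$, call a configuration *$(d,\kappa)$-regular* if

$$
\ln|\mathcal H|\le d\qquad\text{and}\qquad \mathrm{dis}(H,H^*)\le\kappa\max\{e(H),\epsilon\}\quad\text{for all }H\in\mathcal H .
$$

An instance is regular if all its configurations are.

The second condition always holds with $\kappa=1/\epsilon$. The Bernstein condition $\mathrm{dis}(H,H^*)\le b\,e(H)^\beta$, with $b\ge1$ and $\beta\in[0,1]$, gives $\kappa\le b\epsilon^{\beta-1}$. The case $\beta=1$ corresponds to bounded label noise in a well-specified model (Massart and Nédélec 2006).

For numbers $0=g_1\le\dots\le g_n$, put $\epsilon_i=\max\{g_i,\epsilon\}$ and $\mathcal E_g=\mathcal E\cap\{\Delta_i\ge g_i-\epsilon/2\text{ for all }i\}$.

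**Theorem 5 (Fast Rates).** *Suppose the instance is $(d,\kappa)$-regular and $\min\{m,M\}\ge2^{14}\kappa\ln(12nJ^2/\delta)/\epsilon$. Let $\Lambda=d+\ln(1/\delta)+\ln\ln(16/\epsilon)$. Then*

$$
\mathbb E\,\mathcal T=O\big(n(\kappa\Lambda/\epsilon)^\alpha\big),\qquad \mathbb E[\mathcal T\mathbf 1_{\mathcal E_g}]=O\Big(\sum_{i\ge2}(\kappa\Lambda/\epsilon_i)^\alpha\Big).
$$

**Optimality.** The lower bound covers every randomized algorithm that halts almost surely and accesses the configurations only through probes. The algorithm may know all parameters, read all of $\mathcal D$, choose arbitrary probes adaptively, and evaluate the returned classifiers everywhere for free.

**Theorem 6 (Lower Bound on Cost).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\alpha=1$, and suppose*

$$
48\le\kappa\le1/\epsilon,\qquad\delta\le1/16,\qquad d\ge c_1\ln\frac{\ln(1/\delta)}{\epsilon},\qquad g_n\le1/\kappa .
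$$

*Fix a hold-out ratio and an algorithm that is $(\epsilon,\delta)$-correct on all $(d,\kappa)$-regular instances. Then there are arbitrarily large $(d,\kappa)$-regular instances such that:*

*(i) with probability at least $1-\delta$, $\mathcal X$ holds and $|\Delta_i-g_i|\le\epsilon/2$ for all $i$;*

*(ii) every event $F$ of probability at least $7/8$ satisfies*

$$
\mathbb E[\mathcal T\mathbf 1_F]\ge c_2\sum_{i\ge2}\frac{\kappa\,(d+\ln(1/\delta))}{\epsilon_i}.
$$

Theorems 5 and 6 are proved in the Appendix.

**Remark.** In the range of Theorem 6, we have $\Lambda=\Theta(d+\ln(1/\delta))$, and (i) implies $\Pr(\mathcal E_g)\ge1-2\delta\ge7/8$. The two theorems therefore match up to an absolute constant. When all $g_i$ are zero, they show that the minimax expected cost is $\Theta(n\kappa(d+\ln(1/\delta))/\epsilon)$.

## 6 Related Work

**Configuration Selection.** The problem, both assumptions and the comparison through $H^*$ come from Huang et al. (2019). Their scheduling guarantee is relative to the best schedule for their own intervals. DAUB (Sabharwal, Samulowitz and Tesauro 2016) has upper and lower allocation bounds in an idealized model where expected learning curves are observed exactly. Agarwal, Bartlett and Duchi (2012) allocate computation among model classes with known complexity penalties. Our outer loop is phased elimination (Even-Dar, Mannor and Mansour 2006), and our inner loop is geometric sampling (Provost, Jensen and Oates 1999). The change of measure in Appendix B follows the pattern of bandit lower bounds (Mannor and Tsitsiklis 2004).

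**Bounds on the Best Attainable Accuracy.** Müller, Luo and Barber (2025) and Wu and Yang (2026) bound the best risk in a class through the minimum empirical risk. On a uniform sample, our gain is the optimality-gap statistic of Mak, Morton and Wood (1999). Bayraksan and Morton (2006) give an asymptotic interval from one such sample and observe that it can undercover. Lam and Qian (2018) improve such intervals by bagging. The tilt gives finite-sample validity without estimating a variance.

**Fast Rates.** Local Rademacher complexities give data-dependent fast bounds, but they require optimizing randomly signed objectives over localized subclasses (Bartlett, Bousquet and Mendelson 2005; Koltchinskii 2006). Wild refitting bounds regression error by retraining a black box on perturbed responses (Wainwright 2025; Hu and Simchi-Levi 2026). Our probes are unweighted subsets of the training data with their original labels.

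Absorbing a variance into a linear term is familiar from offset and shifted processes (Liang, Rakhlin and Sridharan 2015; Zhivotovskiy and Hanneke 2018). Oversampling the mistakes of a pilot classifier appears in boosting (Schapire 1990) and in local case-control sampling (Fithian and Hastie 2014). We use it here to obtain a confidence bound.

## 7 Discussion and Conclusion

Tilted probes preserve the guarantee of ABC, remove the square-root terms from its upper bound, and attain the minimax training cost in the range of Theorem 6.

The results have three limitations. First, the saving concerns training. Algorithm 1 still makes up to order $\epsilon^{-2}$ test predictions per configuration, ignoring logarithms, as ABC does. Second, fitness idealizes practical learners. We use it exactly as Huang et al. state it, but our proof applies it to nonuniform subsets, which theirs does not need. Third, we report no experiments. The constants in (3) are small, while those in the running time analysis are not optimized.

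## Appendix A: Performance Analysis on Regular Instances

*Proof of Theorem 5.* Fix a call Certify$(C,w)$ with $w>\epsilon/4$, and put $\nu=4\kappa$. Then $\mathrm{dis}(H,H^*)\le\nu\max\{e(H),w\}$ for all $H\in\mathcal H$. The assumption on $m$ and $M$ gives $\rho\le w/(256\nu)$.

Let $s_0$ be the least $s\in\{2,4,\dots\}$ satisfying

$$
s\ge256\nu(2d+L_s)/w. \tag{7}
$$

Since $\nu/w\le16/\epsilon^2$, we have $s_0=O(\kappa\Lambda/w)$. Since $L_{2s}\le2L_s$, every larger power of two also satisfies (7).

Consider a round with $s_0\le s\le M/2$. Its tilt satisfies $t\le1/(64\nu)+1/(32\nu)\le1/(16\nu)$. We bound the probability that it does not return, now including the randomness of the split.

**The reference is accurate.** The training set of $R$ is a uniform $s$-subset of $\mathcal D$. Fix $H\in\mathcal H$ with $e(H)>w/8$, so that $\mathrm{dis}(H,H^*)\le8\nu e(H)$. By fitness, $R=H$ requires $H$ to do at least as well as $H^*$ on that subset. Use (2) and the inequality $e^a\le1+a+a^2$ for $|a|\le1$. With $\tau=1/(16\nu)$, this event has probability at most

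$$
\exp\big(s(-\tau+8\nu\tau^2)e(H)\big)\le e^{-sw/(256\nu)}.
$$

**An accurate reference has small gain.** Give each $z\in\mathcal D$ an independent uniform variable $U_z\in[0,1]$. For each $R'\in\mathcal H$, let $S(R')=\{z\in V:U_z\le\pi_{R'}(z)\}$. We may take the round's sample to be $S(R)$.

Fix $R',H\in\mathcal H$ with $e(R')\le w/8$. Let $p$ be the fraction of $\mathcal D$ on which only $H$ is right, and $q$ the fraction on which only $R'$ is right. Then

$$
p-q\le w/8-e(H),\qquad p+q\le\nu(e(H)+2w).
$$

Let $Z=N(H,S(R'))-N(R',S(R'))$, and now take $\tau=1/(32\nu)$. Average first over the $U_z$, and then over $V$ using (2). This gives

$$
\begin{aligned}
\frac1s\ln\mathbb Ee^{\tau Z}&\le(1+t)p(e^\tau-1)+(1-t)q(e^{-\tau}-1)\\
&\le\tau\big[p-q+(t+2\tau)(p+q)\big]\le\frac{3\tau w}8,
\end{aligned}
$$

where we used $t+2\tau\le1/(8\nu)$. Hence $\Pr(Z>ws/2)\le e^{-sw/(256\nu)}$.

**Total cost.** Take a union bound over $H$ in the first step and over $(R',H)$ in the second. The round of size $s=2^js_0$ fails to return with probability at most

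$$
2\exp\big(2d-sw/(256\nu)\big)\le2\exp(-2^jL_{s_0})\le2\cdot8^{-2^j}.
$$

The next round is reached only after such a failure. Treating full training as in Theorem 4, the expected cost of the call is

$$
O\Big(s_0^\alpha\Big(1+\sum_{j\ge0}2^{\alpha j}8^{-2^j}\Big)\Big)=O\big((\kappa\Lambda/w)^\alpha\big).
$$

This also holds if $s_0>M/2$, since every round then has size at most $s_0$. Summing over configurations and over $w>\epsilon/4$ proves the first bound.

On $\mathcal E_g$, Theorem 3 restricts $C_i$ to phases with $w\ge\epsilon_i/16$. Every phase involves at least two configurations, so $C_1$ is restricted to $w\ge\epsilon_2/16$. Summing over these phases proves the second bound. ∎

## Appendix B: Optimality of the Training Cost

*Proof of Theorem 6.* We hide one good classifier among many slightly bad ones. Throughout, $o(1)$ refers to $|\mathcal D|\to\infty$ with all other parameters fixed.

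**Construction.** Take a dataset with distinct feature vectors and binary labels, divided into equal parts $D^0,D^+,D^-$. The *base* classifier of $C_i$ is wrong on $D^-$ and on $\lfloor g_i|\mathcal D|\rfloor$ examples of $D^0$, and right elsewhere.

Put $v_i=\kappa\epsilon_i/4$. We obtain two kinds of random classifier by flipping the predictions of the base independently on $D^+\cup D^-$.

| Kind | Flip probability on $D^+$ | Flip probability on $D^-$ | Mean change in accuracy |
|---|---|---|---|
| decoy | $v_i+3\epsilon_i$ | $v_i$ | $-\epsilon_i$ |
| planted | $v_i+3\epsilon_i$ | $v_i+12\epsilon_i$ | $+3\epsilon_i$ |

All flip probabilities are at most $\kappa\epsilon_i/2\le1/2$.

In the *null instance*, each configuration has a list consisting of its base and $K=\lfloor e^d\rfloor-2$ independent decoys. It returns the member with the highest training accuracy. Ties are broken by independent uniform priorities, drawn once. Fitness holds by construction. We also consider enlarged instances, in which one list receives an extra member with its own priority.

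Consider the null instance, or an enlargement by a planted member. The lists have fixed length. So, with probability $1-o(1)$, all accuracies and disagreements on $\mathcal D$, $\mathcal D_{tr}$ and $\mathcal D_{te}$ are within $o(1)$ of their means. Within list $i$, disagreements are then at most $\frac23\kappa\epsilon_i+o(1)$, and the best member leads by at least $\epsilon_i-o(1)$. Hence, with probability $1-o(1)$:

- the instance is regular and $\mathcal X$ holds;
- in the null instance, $\Delta_i=g_i+o(1)$ for all $i$;
- if list $i$ has a planted member, then $\mathcal A_i\ge2/3+2\epsilon-o(1)$, so $C_i$ is the only $\epsilon$-best configuration.

**One configuration.** Fix $i$, and set

$$
\ell=\ln(1/\delta),\qquad\chi=768\epsilon_i/\kappa,\qquad k_i=\frac{d+\ell}{4\chi},\qquad\Xi=e^{k_i\chi}=e^{(d+\ell)/4}.
$$

Since $k_i\le(d+\ell)/\epsilon^2$, a sufficiently large $c_1$ ensures

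$$
k_i/K\le2^{-14}e^{-d/2}. \tag{8}
$$

Let $\mathcal T_i$ be the cost spent on $C_i$ in the run on the random null instance. Let $E$ be the event that this run has $\mathcal T_i\le k_i$ and does not output $C_i$. We claim that $\Pr(E)<1/4$.

Draw an extra member for list $i$, which is a decoy under $\mathbb P_0$ and planted under $\mathbb P_1$. Let $W$ be the event that it would win at least one of the null run's probes to $C_i$. Run the algorithm on the enlarged instance with the same split and random seed. The two runs coincide until the extra member first wins. We use three facts.

First, on $E\setminus W$ the enlarged run does not output $C_i$. For large $|\mathcal D|$, correctness gives

$$
\mathbb P_1(E\setminus W)\le\delta+o(1)\le2\delta. \tag{9}
$$

Second, under $\mathbb P_0$ the $K+1$ decoys are exchangeable. At most $k_i$ of them win a probe of the enlarged run while its cumulative cost on $C_i$ is at most $k_i$. On $E\cap W$, the extra decoy is one of them. Thus

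$$
\mathbb P_0(E\cap W)\le k_i/K. \tag{10}
$$

Third, condition on everything except the predictions of the extra member. On $E$, the event $W$ depends on at most $k_i$ of these predictions, at fixed positions. For one prediction, the $\chi^2$-divergence between the two laws, in either direction, is at most $(12\epsilon_i)^2/(v_i(1-v_i))\le\chi$. Both likelihood ratios on these positions therefore have second moment at most $\Xi$. Apply Cauchy–Schwarz and then average over the conditioning. For $E'\in\{E\cap W,\ E\setminus W\}$, we get

$$
\mathbb P_1(E')^2\le\Xi\,\mathbb P_0(E'),\qquad\mathbb P_0(E')^2\le\Xi\,\mathbb P_1(E'). \tag{11}
$$

Suppose $\Pr(E)\ge1/4$. This probability is the same under both laws, so (9)–(11) imply

$$
\tfrac14\le\sqrt{\Xi k_i/K}+2\delta,\qquad\tfrac14\le k_i/K+\sqrt{2\delta\Xi}.
$$

Both $2\delta$ and $k_i/K$ are at most $1/8$. Hence $\Xi\ge K/(64k_i)$ and $\Xi\ge1/(128\delta)$. Multiplying these and using (8) gives $e^{(d+\ell)/2}\ge2e^{d/2+\ell}$, a contradiction. This proves the claim.

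**All configurations.** Let $I$ be the set of indices that the null run outputs with probability at most $1/2$. It omits at most one index. Since $k_1$ is the largest of the $k_i$, we have $\sum_{i\in I}k_i\ge\sum_{i\ge2}k_i$. By the claim, $\Pr(\mathcal T_i>k_i)\ge1/4$ for each $i\in I$.

By Markov's inequality, a random null instance is regular and satisfies (i) with probability $1-o(1)$. So, for large $|\mathcal D|$, some fixed instance with these properties has

$$
\sum_{i\in I}k_i\Pr(\mathcal T_i>k_i)\ge\frac15\sum_{i\in I}k_i .
$$

On this instance, every event $F$ of probability at least $7/8$ satisfies

$$
\mathbb E[\mathcal T\mathbf 1_F]\ge\Big(\frac15-\frac18\Big)\sum_{i\ge2}k_i ,
$$

which proves (ii). ∎
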